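# Memorization Determines the Individual Cost of Privacy in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training can cost some people far more accuracy than others. Existing explanations analyze particular algorithms, and their guarantees typically require convexity and weaken as the model grows. This paper asks how much of the harm is unavoidable. For regularized empirical risk minimization over an arbitrary model class, the answer is given by *memorization*: the largest drop in a record's own loss when about $1/\epsilon$ copies of it join the training set. No private algorithm can reproduce every non-private loss to within less than half of this quantity. Conversely, under a balance condition on the loss, one $\epsilon$-private model reproduces the losses of all possible records to within $n^{o(1)}\log|\mathcal Z|$ times this quantity, where $n$ is the sample size and $\mathcal Z$ is the record domain. The result needs no convexity, no group labels and no bound on the number of parameters. General stable learners can require a factor $\sqrt n$ instead. The paper also gives a mitigation method that applies to every loss and uses non-private training as a black box.

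## 1 Introduction

Differential privacy (DP) limits what a trained model reveals about any one record, and the accuracy given up in exchange is often shared unevenly [4]. Tran, Dinh and Fioretto [24] measured this effect by comparing each group's loss under the private and non-private models. They traced the disparities of output perturbation and DP-SGD to Hessian traces, input norms and distances to the decision boundary, and they left the non-convex case open.

Such an analysis explains why a given algorithm is unfair. *It does not say whether the harm belongs to the algorithm or to privacy itself.* This paper answers that question for the worst-affected individual in empirical risk minimization (ERM), up to a subpolynomial factor and a necessary factor $\log|\mathcal Z|$. Its contributions are as follows.

1. For every ERM problem with a balanced loss, it bounds the least achievable individual cost of privacy above and below by the memorization of the non-private learner (Theorem 2). Releasing the whole model costs little more than releasing one person's loss.
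2. It identifies the structural reason. The effect of any $r$ changes to the data can be imitated by adding $O(r/s)$ records, each repeated $s$ times (Theorem 3).
3. It derives versions for a given dataset and for a given individual (Theorem 4 and Corollary 2).
4. It gives two constructive methods that need no balance condition: one for convex losses and one for arbitrary ERM (Theorems 1 and 5).

## 2 Related work

Three lines of work are relevant. The first studies the disparate impact of privacy [4, 24] and is surveyed by Yao and Juarez [25]. Mangold et al. [20] bound the change in group fairness by $\tilde O(\sqrt d/n)$ for strongly convex problems with $d$ parameters. Fish et al. [13] study the largest individual utility loss in one-dimensional facility location. The measure used here is a two-sided analogue of theirs.

The second line concerns memorization and stability. Feldman [12] defined label memorization and showed that limiting it is costly on long-tailed data. Sanyal et al. [22] derived consequences for fairness. The present paper proves a converse for ERM. Dwork and Feldman [9] showed that stability makes a single private prediction cheap. Dimension-free release of a whole model is known for linear and kernel predictors [14, 18], whose predictions are linear in the added noise.

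The third line gives generic mechanisms, such as inverse sensitivity [2] and boosting for low-sensitivity queries [11]. The table compares the resulting bounds when one record changes each loss by $O(\gamma)$. It omits the balance constant and logarithms of $n$, $|\mathcal Z|$ and $1/\delta$.

| Approach | Scope | Error in an individual's loss |
|---|---|---|
| Output perturbation, DP-SGD [20] | strongly convex ERM | $\gamma\sqrt d/\epsilon$ |
| Inverse sensitivity [2] | finite model class $\Theta$ | $\gamma\log\lvert\Theta\rvert/\epsilon$ |
| Boosting for queries [11] | any stable learner | $\gamma\sqrt n/\epsilon$ |
| Private prediction [9] | one individual only | $\gamma/\epsilon$ |
| **Theorem 2** | any ERM with a balanced loss | $\gamma\, n^{o(1)}/\epsilon$ |

## 3 Preliminaries

A dataset is a finite multiset of records, identified with its vector of counts. Two datasets are adjacent if $\|D-D'\|_1=1$.

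**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. It is $\epsilon$-DP if $\delta=0$.

Two standard facts are used [10].

- Given $M$ candidates with scores of sensitivity $\Delta$, the exponential mechanism is $\epsilon_0$-DP. With probability at least $1-\beta$ it selects a score within $(2\Delta/\epsilon_0)\ln(M/\beta)$ of the best.
- For $\epsilon\le1$ and $\delta\le1/e$, an adaptive sequence of $k$ mechanisms is $(\epsilon,\delta)$-DP if each is $\epsilon/\sqrt{8k\ln(1/\delta)}$-DP.

## 4 Problem settings and goals

Records $z=(x,y)$ come from a finite set $\mathcal Z=\mathcal X\times\mathcal Y$ with $|\mathcal Z|\ge2$. The model class $\Theta$ is any set. The losses $\ell_z$ and the regularizer $\Omega$ are any real functions on it. For each dataset $S$, the non-private learner returns a fixed minimizer $\theta_S$ of
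$$F_S(\theta)=\Omega(\theta)+\sum_{z\in S}\ell_z(\theta).\tag{L}$$
Minimizers are assumed to exist, and $V(S)$ denotes the minimum value. Throughout, $0<\epsilon\le1/2$.

**Fairness.** Two models are compared by
$$\rho(\theta,\theta')=\max_{z\in\mathcal Z}|\ell_z(\theta)-\ell_z(\theta')|.$$
The *individual cost of privacy* $\mathrm{Cost}_n(\epsilon)$ is the infimum of the $\alpha$ for which some $\epsilon$-DP mechanism achieves $\rho(\mathcal M(D),\theta_D)\le\alpha$ with probability at least $2/3$ whenever $|D|\le n$.

This measure covers people outside the training set, and it controls all groups at once. Following [24], the excessive risk $R_a$ of a group $D_a\subseteq D$ is the expected increase of its average loss. Its gap is $\xi_a=|R_a-R|$, where $R$ is the excessive risk of $D$. Hence $\xi_a\le2\,\mathbb E\rho(\mathcal M(D),\theta_D)$ for every group.

**Memorization.** Write $S+sz$ for $S$ with $s$ more copies of $z$, and call these copies a *block*. In the spirit of [12], define
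$$\mathrm{mem}_s(S,z)=\ell_z(\theta_S)-\ell_z(\theta_{S+sz}),\qquad \mathrm{mem}_s(S)=\max_z\mathrm{mem}_s(S,z),$$
$$\mu_N(s)=\max\{\mathrm{mem}_t(S):\ 0\le t\le s,\ |S|+t\le N\}.$$
These quantities involve only a record's influence on itself.

**Balance.** The loss is *$\kappa$-balanced*, for $\kappa\ge1$, if for all $x,\theta,\theta'$ the differences $\Delta_y=\ell_{(x,y)}(\theta')-\ell_{(x,y)}(\theta)$ satisfy
$$\max_y|\Delta_y|\le\kappa\max_y\Delta_y .$$
In words, helping one label must hurt another. Three examples follow.

- The error probability $1-p_y$ of a $K$-class predictor has $\kappa=K-1$, since $\sum_y\Delta_y=0$.
- A binary margin loss $\phi(yf_\theta(x))$ with $0<c_1\le-\phi'\le c_2$ has $\kappa=c_2/c_1$.
- Cross-entropy with all probabilities at least $p_0$ has $\kappa=1/p_0$. Indeed, $g=\max_y\Delta_y\ge0$ gives $p'_y\le1-e^{-g}(1-p_y)\le p_y+g$.

The proofs are collected in Appendix A.

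## 5 Warm up: repairing output perturbation

Output perturbation [7] releases $\mathbf y=\theta_D+\mathcal N(0,\sigma^2\mathbf I)$. To second order, a group pays $\sigma^2/2$ times its Hessian trace [24], which can grow linearly with $d$. For convex losses, post-processing removes this dependence.

**Theorem 1.** *Let $\Theta\subset\mathbb R^d$ be compact and convex. Let each $\ell_z$ be convex and differentiable, with gradient norm at most $G$ on $\Theta$. There is a randomized map $\mathbf y\mapsto\tilde\theta\in\Theta$, with no access to the data, such that*
$$\mathbb E\max_z\big[\ell_z(\tilde\theta)-\ell_z(\theta_D)\big]\le4G\sigma\sqrt{\ln|\mathcal Z|}.$$

The map splits $\mathbf y$ into independent noisier copies and runs exponential weights over the records, as in online multi-objective optimization [19]. For $\Omega=\frac{n\lambda}2\|\theta\|^2$, the Gaussian mechanism has $G\sigma=O(\gamma\sqrt{\ln(1/\delta)}/\epsilon)$, where $\gamma=G^2/(n\lambda)$ is the classical bound on one-copy memorization. The next section shows that memorization remains the right quantity when there is no convexity and no parameter vector to perturb.

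## 6 Beyond convexity: the cost of privacy is memorization

The following is the main result. Set
$$s_0=\lfloor1/(2\epsilon)\rfloor,\qquad J=\big\lceil\sqrt{\log_2(4n)}\,\big\rceil,\qquad\Lambda_n=665\,J\,16^J=n^{o(1)}.$$

**Theorem 2.** *For every problem (L) with a $\kappa$-balanced loss,*
$$\tfrac12\,\mu_n(s_0)\ \le\ \mathrm{Cost}_n(\epsilon)\ \le\ \Lambda_n\,\kappa^2\ln|\mathcal Z|\cdot\mu_{15\kappa n}(s_0).\tag{1}$$
*The upper bound is achieved with probability at least $1-(4n)^{-10}$ by a mechanism that returns a model in $\Theta$. The lower bound holds even for $(\epsilon,\epsilon/10)$-DP algorithms that only estimate the loss of one suitably chosen record.*

Both inequalities concern the same learning problem. They differ in the leading factor and in the range of dataset sizes over which memorization is measured.

**Corollary 1.** *Let $\alpha$ be the right side of (1). The same mechanism satisfies $|R_a|\le2\alpha$ and $\xi_a\le4\alpha$ for every $D$ with $|D|\le n$ and every group $D_a\subseteq D$.*

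The factor $\ln|\mathcal Z|$ and both hypotheses of the theorem are needed.

**Proposition 1.** *Let $\gamma>0$.*

*(a) For each $m\ge4$, there is a $1$-balanced ERM problem with $|\mathcal Z|=2m$, one-copy memorization $\gamma$, and $\mathrm{Cost}_n(\epsilon)\ge\frac\gamma2\min\{n,\lfloor\ln(m/2)/\epsilon\rfloor\}$.*

*(b) Let $n\ge7$ and $\epsilon\le1/16$. There is an unbalanced ERM problem with $|\mathcal Z|=4n$, one-copy memorization at most $2\gamma$, and $\mathrm{Cost}_n(\epsilon)\ge\gamma\sqrt n/4$.*

*(c) The lower bound in (b) also holds for a learner with a $1$-balanced loss that does not solve (L), although one record changes each of its losses by at most $\gamma$.*

## 7 Why does the model size not matter?

A stable learner can respond to each record in a different direction. Its output then encodes much of the dataset, as in Proposition 1(c). An ERM solution is more constrained: if it moves easily in a direction that helps some record, then copies of that record push it there.

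**Theorem 3.** *Let the loss be $\kappa$-balanced. Let $s,T\ge1$ be integers with $sT\ge2\kappa\|D-D'\|_1$. Suppose that $\mathrm{mem}_s(S)\le\Gamma$ for every $S$ obtained by adding at most $T$ blocks to $D$. Then there are records $z_1,\dots,z_T$ with*
$$\rho\big(\theta_{D'},\ \theta_{D+sz_1+\dots+sz_T}\big)\le8\kappa\Gamma .$$

The error is that of a single block, however many blocks are used. This is a nonlinear counterpart of Maurey's sparsification lemma [21]. The proof is an exchange argument in the style of sparse greedy approximation [8]. It works for non-convex models because $V$, a minimum of affine functions of the counts, is always concave.

Theorem 3 shows that $r$ changes to the data lead to only $|\mathcal Z|^{O(\kappa r/s)}$ distinguishable models. Packing arguments [16] obstruct $\epsilon$-DP when this number grows faster than $e^{\epsilon r}$, so the obstruction disappears once $s$ is well above $\kappa\ln|\mathcal Z|/\epsilon$. Lemma 4 in the appendix converts such a count into a mechanism. That conversion is generic, and no novelty is claimed for it.

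The resulting guarantee needs small memorization only near the actual dataset. Let
$$s=\min\big\{\lceil32\kappa\,8^J\ln|\mathcal Z|/\epsilon\rceil,\ \lceil4\kappa n\rceil\big\}.\tag{2}$$

**Theorem 4.** *Let the loss be $\kappa$-balanced, let $\Gamma\ge0$, and let $H\ge1$ be an integer. Assume that either $sH\ge4\kappa n$, or $\Theta$ is a union of $|\mathcal Z|^H$ sets of $\rho$-diameter at most $\Gamma$. Call $D$ admissible if $|D|\le n$ and $\mathrm{mem}_s(S)\le\Gamma$ for every $S$ obtained by adding at most $H$ blocks to $D$.*

*There is a mechanism, $\epsilon$-DP on all datasets, such that for every admissible $D$,*
$$\Pr\big[\rho(\mathcal M(D),\theta_D)\le5J2^J\kappa\Gamma\big]\ge1-(4n)^{-10}.$$

Under the second alternative, the size of the model class determines how many added records must be considered. It does not enter the error.

## 8 Why are some groups hit harder?

Memorization varies across individuals, and the guarantee can follow it.

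**Corollary 2.** *Let the loss be $\kappa$-balanced. Suppose that $\mathrm{mem}_1(S,(x,y))\le\gamma(x)$ for all $S,x,y$, where $\gamma(x)>0$, and let $\bar\gamma=\max_x\gamma(x)$. There is an $\epsilon$-DP mechanism such that, for $|D|\le n$ and with probability at least $1-(4n)^{-10}$, every $z=(x,y)$ satisfies*
$$|\ell_z(\mathcal M(D))-\ell_z(\theta_D)|\le\alpha(x):=\frac{\Lambda_n\kappa^2\ln(2|\mathcal Z|)}{\epsilon}\sqrt{\bar\gamma\,\gamma(x)} .$$
*For every profile $\gamma(\cdot)$ and $n\ge s_0$, some $1$-balanced problem with that profile forces error at least $\sqrt{\bar\gamma\gamma(x)}/(8\epsilon)$ at each $x$.*

**Example 1.** Let $\ell_{(x,y)}$ be $G_x$-Lipschitz in some norm. Suppose that all minimizers of $F_S$ have the same losses, as happens when they differ by permutations of hidden units. Suppose also that
$$F_S(\theta)\ge V(S)+\tfrac m2\,\mathrm{dist}(\theta,\arg\min F_S)^2 .$$
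The usual stability argument [6] applies. With $\Delta=\mathrm{mem}_s(S,(x,y))$, optimality of $\theta_{S+sz}$ gives
$$\frac{m\Delta^2}{2G_x^2}\le F_S(\theta_{S+sz})-V(S)\le s\Delta ,$$
so $\Delta\le2sG_x^2/m$. When this holds for all $S$, the bound $\alpha(x)$ is proportional to $G_x$. For a linear softmax classifier, $G_x=\sqrt2\|x\|$.

**Example 2.** Let $\theta$ be a probability vector over an arbitrarily large finite family of tanh units or deep networks with outputs in $[-1,1]$. Predict with their weighted average, use the logistic loss, and take $\Omega=n\lambda\,\mathrm{KL}(\theta\,\|\,\text{uniform})$. Here $\kappa=e$. By Pinsker's inequality, Example 1 applies in the $\ell_1$ norm with $G_x=1$ and $m=n\lambda$. All losses are therefore preserved to within $n^{o(1)}\ln|\mathcal Z|/(n\lambda\epsilon)$, at any width.

If the model predicts the label of least loss, its prediction at $x$ can change only when the two best labels are within $2\alpha(x)$ of each other. The two latent factors of [24] thus have separate roles. The input norm governs how far a person's loss must move, and the distance to the boundary governs whether that movement changes the decision.

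## 9 Mitigation solution

The mechanism of Theorem 2 is not computationally efficient. However, the exchange argument behind it can be run directly, with non-private training as a subroutine.

**Algorithm 1** (block size $s$; $T=\lceil2n/s\rceil$; $I=\lceil T\ln(33n^2)\rceil$)

1. Train $\theta_D$. Let $S_0$ consist of $T$ fixed blocks $sz_1,\dots,sz_T$, chosen without the data.
2. For $i=0,\dots,I-1$:
   - Train $\theta_{S_i}$ and set $e^i_z=\ell_z(\theta_{S_i})-\ell_z(\theta_D)$.
   - Select a pair $(t,z)$ by the exponential mechanism with score $e^i_z-e^i_{z_t}$.
   - Replace $z_t$ by $z$ to form $S_{i+1}$.
3. Select $i<I$ by the exponential mechanism with score $-\max_ze^i_z$, and return $\theta_{S_i}$.

Each round moves synthetic weight from a record that is well served to one that is harmed.

**Theorem 5.** *Consider (L) with any loss, and suppose that $\mathrm{mem}_1(S)\le\gamma$ for all $S$, where $\gamma>0$. Let $n\ge2$, $0<\delta\le1/e$ and $Q=\ln(n|\mathcal Z|)\sqrt{\ln n\,\ln(1/\delta)}$. There is an $(\epsilon,\delta)$-DP algorithm that, for $|D|\le n$ and with probability at least $1-1/n$, returns $\tilde\theta$ with*
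$$\max_z\big[\ell_z(\tilde\theta)-\ell_z(\theta_D)\big]=O\big(\gamma\,n^{1/3}(Q/\epsilon)^{2/3}\big).$$
*It uses $O(n^{2/3}\log n)$ non-private training runs and $\mathrm{poly}(n,|\mathcal Z|)$ further operations and loss evaluations.*

## 10 Limitations and conclusions

The paper showed that, for ERM with a balanced loss, the unavoidable harm of privacy to the worst-affected individual is governed by how much the non-private learner memorizes. Model size and curvature matter only through that quantity.

Several limitations remain. First, Theorem 2 is asymptotic: $\Lambda_n$ is very large at practical sample sizes, and no experiments are reported. Second, $\ln|\mathcal Z|$ is the description length of a record, and the constructive methods enumerate $\mathcal Z$. Third, the lower bound concerns the worst record and dataset in a single run. It does not bound the expected gap $\xi_a$ from below. Fourth, the learner must minimize (L), which excludes training that stops at arbitrary local minima. Finally, it is open whether the exponent $1/3$ in Theorem 5 can be lowered, either efficiently or for unbalanced losses.

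## A Missing proofs

### A.1 Proof of Theorem 1

Choose an integer $T\ge1$ with $\sigma\sqrt T\ge\mathrm{diam}\,\Theta$. Draw independent $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,T\sigma^2\mathbf I)$, let $\bar\zeta$ be their average, and set $\mathbf y_t=\mathbf y+\zeta_t-\bar\zeta$. Computing covariances shows that the $\mathbf y_t$ are independent with law $\mathcal N(\theta_D,T\sigma^2\mathbf I)$.

Let $\beta=\sqrt{\ln|\mathcal Z|}/(G\sigma T)$. In round $t$, set
$$q_{t,z}\propto\exp\Big(\beta\sum_{i<t}\hat r_{i,z}\Big),\qquad\theta_t\in\arg\min_{\Theta}\sum_zq_{t,z}\ell_z,\qquad\hat r_{t,z}=\langle\nabla\ell_z(\theta_t),\theta_t-\mathbf y_t\rangle .$$
Return $\tilde\theta=\frac1T\sum_t\theta_t$.

Put $r_{t,z}=\langle\nabla\ell_z(\theta_t),\theta_t-\theta_D\rangle$. Convexity gives $\ell_z(\tilde\theta)-\ell_z(\theta_D)\le\frac1T\sum_tr_{t,z}$. Optimality of $\theta_t$ gives $\sum_zq_{t,z}r_{t,z}\le0$. Since $|r_{t,z}|\le G\sigma\sqrt T$, Hoeffding's lemma yields
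$$\sum_zq_{t,z}e^{\beta r_{t,z}}\le e^{\beta^2G^2\sigma^2T/2}.$$
Given $\mathbf y_1,\dots,\mathbf y_{t-1}$, the difference $\hat r_{t,z}-r_{t,z}$ is a centered Gaussian of variance at most $G^2\sigma^2T$. Iterating conditional expectations gives
$$\mathbb E\sum_ze^{\beta\sum_t\hat r_{t,z}}\le|\mathcal Z|e^{\beta^2G^2\sigma^2T^2}=|\mathcal Z|^2,\qquad\mathbb E\sum_ze^{\beta\sum_t(r_{t,z}-\hat r_{t,z})}\le|\mathcal Z|^2 .$$
By Jensen's inequality, $\mathbb E\max_z\frac1T\sum_tr_{t,z}\le4\ln|\mathcal Z|/(\beta T)$, which is the claimed bound. ∎

### A.2 Proof of Theorem 3

Let $\mathbf u(S)=(\ell_z(\theta_S))_{z\in\mathcal Z}$. For any two datasets, $F_{S'}(\theta_S)=V(S)+\langle S'-S,\mathbf u(S)\rangle$. Optimality of $\theta_S$ and $\theta_{S'}$ therefore gives
$$\langle S'-S,\mathbf u(S')\rangle\le V(S')-V(S)\le\langle S'-S,\mathbf u(S)\rangle.\tag{3}$$
In particular, memorization is nonnegative. The first lemma shows that it also bounds the influence of one record on another.

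**Lemma 1.** *If $S'=S+sz'$ and both $\mathrm{mem}_s(S)$ and $\mathrm{mem}_s(S')$ are at most $\Gamma$, then $\rho(\theta_S,\theta_{S'})\le2\Gamma$.*

*Proof.* Let $A,B$ be $S,S'$ in either order. The numbers $F_A(\theta_B)-V(A)$ and $F_B(\theta_A)-V(B)$ are nonnegative and sum to $s\cdot\mathrm{mem}_s(S,z')$. Hence $F_A(\theta_B)\le V(A)+s\Gamma$. For any $z$, (3) gives
$$V(A+sz)\ge V(A)+s\,u_z(A+sz)\ge V(A)+s\,(u_z(A)-\Gamma).$$
On the other hand,
$$V(A+sz)\le F_A(\theta_B)+s\,u_z(B)\le V(A)+s\Gamma+s\,u_z(B).$$
Thus $u_z(A)-u_z(B)\le2\Gamma$. ∎

Fix a target dataset $D'$, and define
$$\Phi(S)=F_S(\theta_{D'})-V(S),\qquad\mathbf e(S)=\mathbf u(S)-\mathbf u(D').$$
Since $\Phi(S)=V(D')-V(S)+\langle S-D',\mathbf u(D')\rangle$, inequality (3) gives
$$0\le\Phi(S)\le\langle D'-S,\mathbf e(S)\rangle.\tag{4}$$

**Lemma 2.** *If $S=A+sz'$ and both $\mathrm{mem}_s(A)$ and $\mathrm{mem}_s(S)$ are at most $\Gamma$, then for every $z$,*
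$$\Phi(A+sz)\le\Phi(S)-s\big(e_z(S)-e_{z'}(S)-4\Gamma\big).$$

*Proof.* By definition,
$$\Phi(A+sz)-\Phi(S)=s\big(u_z(D')-u_{z'}(D')\big)-[V(A+sz)-V(A)]+[V(S)-V(A)].$$
By (3) and Lemma 1, the first bracket is at least $s(u_z(A)-\Gamma)\ge s(u_z(S)-3\Gamma)$. By (3), the second is at most $s\,u_{z'}(A)\le s(u_{z'}(S)+\Gamma)$. Substituting proves the claim. ∎

Neither lemma uses balance.

*Proof of Theorem 3.* Choose $z_1,\dots,z_T$ to minimize $\Phi(S)$, where $S=D+sz_1+\dots+sz_T$. Write $\mathbf e=\mathbf e(S)$ and $g=\max_ze_z$. Balance gives $\|\mathbf e\|_\infty\le\kappa g$, so $g\ge0$.

No exchange of one block lowers $\Phi$. Lemma 2 therefore gives $e_{z_t}\ge g-4\Gamma$ for every $t$. By (4),
$$0\le\langle D'-D,\mathbf e\rangle-s\sum_te_{z_t}\le\kappa g\|D-D'\|_1-sT(g-4\Gamma)\le sT\,(4\Gamma-g/2).$$
Hence $g\le8\Gamma$ and $\|\mathbf e\|_\infty\le8\kappa\Gamma$. ∎

### A.3 From counting models to a mechanism

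This subsection does not use (L). It combines ball growing [3, 23] with an extension step in the style of [2, 5].

Let $\mathcal T$ be a nonempty family of datasets of size at most $n$. Let $B(D,r)=\{S\in\mathcal T:\|S-D\|_1\le r\}$ and $\eta=\epsilon/8^{J+1}$.

**Assumption 1.** For every $D\in\mathcal T$ and every real $r\ge0$, the ball $B(D,r)$ splits into at most $e^{\eta r}$ classes such that $\rho(\theta_S,\theta_{S'})\le\omega$ within each class.

A *channel* $p$ assigns to each $D\in\mathcal T$ a distribution $p_D$ on a finite set $\mathcal C\subseteq\Theta$. It has *error* $\alpha$ if $p_D(c)>0$ implies $\rho(c,\theta_D)\le\alpha$. Define
$$N_p(\mathcal Q)=\sum_{c}\max_{S\in\mathcal Q}p_S(c),\qquad L_p(r)=\max_{D\in\mathcal T}\ln N_p(B(D,r)).$$
The function $N_p$ is monotone and subadditive. Its logarithm is the maximal leakage [17], and a similar sum over balls appears in [1].

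**Lemma 3.** *Under Assumption 1, let $p$ have error $\alpha$, let $r>0$, and let $k\ge1$ be an integer. There is a channel $p'$ on $\mathcal C$ with error $\alpha+(k-1)\omega$ such that*
$$L_{p'}(r)\le\eta r+L_p(2kr)/k,\tag{5}$$
$$L_{p'}(R)\le L_p\big(R+2(k-1)r\big)\quad\text{for all }R\ge0.\tag{6}$$

*Proof.* Join $S,S'\in\mathcal T$ by an edge if $\|S-S'\|_1\le2r$ and $\rho(\theta_S,\theta_{S'})\le\omega$. Let $m^i_D(c)$ be the maximum of $p_S(c)$ over all $S$ within $i$ edges of $D$, and let $M_D^i=\sum_cm_D^i(c)$. With $q=e^{L_p(2kr)/k}$, these satisfy $M^0_D=1\le M_D^i$ and $M_D^k\le q^k$. Define
$$W_D=\sum_{i=0}^{k-1}q^{-i}M_D^i,\qquad p'_D=\frac1{W_D}\sum_{i=0}^{k-1}q^{-i}m_D^i .$$
Since $W_D\ge\sum_{i<k}q^{-i}$, it follows that $p'_D\le m_D^{k-1}$ pointwise. This proves the error bound and (6).

Now let $\mathcal Q$ be a class of a ball of radius $r$. Any two of its members are joined by an edge. Choose $D\in\mathcal Q$ with the least $W_D$. Every $S\in\mathcal Q$ has $m_S^i\le m_D^{i+1}$, so
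$$N_{p'}(\mathcal Q)\le\frac1{W_D}\sum_{i=0}^{k-1}q^{-i}M_D^{i+1}=\frac{q\,(W_D-1+q^{-k}M_D^k)}{W_D}\le q .$$
Summing over at most $e^{\eta r}$ classes gives (5). ∎

**Lemma 4.** *Under Assumption 1, there is a mechanism with outputs in $\{\theta_S:S\in\mathcal T\}$ that is $\epsilon$-DP on all datasets. For each $D\in\mathcal T$, it satisfies $\rho(\mathcal M(D),\theta_D)\le J2^{J-2}\omega$ with probability at least $1-(4n)^{-10}$.*

*Proof.* Note that $J\ge2$. Put $k=2^{J-2}$ and $r_j=(4k)^j/(2\eta)$ for $0\le j\le J$. Since $r_J\ge2n$, the whole of $\mathcal T$ is a ball of radius $r_J$. Split it into classes, and let $\mathcal C$ contain the model of one member of each class. Then $|\mathcal C|\le e^{\eta r_J}$.

Let $p^J$ send each dataset to the model chosen for its class. For $j=J-1,\dots,0$, obtain $p^j$ from $p^{j+1}$ by Lemma 3 with $r=r_j$. The channel $p=p^0$ has error $(1+J(k-1))\omega$.

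*Leakage of $p$.* Let $b_j=L_{p^j}(r_j)/r_j$. Then $b_J\le\eta$, and (5) gives $b_j\le\eta+4b_{j+1}$. Hence $b_j\le4^J\eta/3$ for $j\ge1$. Also $2(k-1)\sum_{i<j}r_i\le r_j/2$, so repeated use of (6) gives $L_p(r_j/2)\le b_jr_j$.

If $r_{j-1}/2<R\le r_j/2$, then $r_j<2^{J+1}R$. If $R>r_J/2$, then $L_p(R)\le\ln|\mathcal C|\le2\eta R$. In both cases,
$$L_p(R)\le8^J\eta R\qquad(R\ge r_0).\tag{7}$$

*The mechanism.* On any dataset $D$, output $c$ with probability proportional to
$$w_D(c)=\max_{S\in\mathcal T}e^{-\epsilon\|D-S\|_1/2}\,p_S(c).$$
Between adjacent datasets, each weight and the total weight change by a factor of at most $e^{\epsilon/2}$. The mechanism is therefore $\epsilon$-DP.

*Accuracy.* Let $D\in\mathcal T$, so that the total weight is at least $1$. Call $c$ bad if $\rho(c,\theta_D)>Jk\omega$. The ball $B(D,r_0)$ is a single class because $e^{\eta r_0}<2$. Since $Jk\ge2+J(k-1)$, a bad $c$ has $p_S(c)=0$ throughout this ball.

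Split the remaining $S$ into shells $ir_0<\|D-S\|_1\le(i+1)r_0$ for $i\ge1$. Using (7), $\eta r_0=1/2$ and $\epsilon r_0=4\cdot8^J$, the bad outputs have total weight at most
$$\sum_{i\ge1}\exp\big(-2\cdot8^Ji+8^J(i+1)/2\big)\le2e^{-8^J}.$$
This is at most $(4n)^{-10}$, because $8^J\ge16J^2\ge16\ln(4n)$. ∎

### A.4 Proofs of Theorems 4 and 2 and the corollaries

*Proof of Theorem 4.* Let $\mathcal T$ be the family of admissible datasets, which may be assumed nonempty. By Lemma 4, it suffices to verify Assumption 1 with $\omega=20\kappa\Gamma$. Balls stop growing at radius $2n$, so take $D\in\mathcal T$ and $r\le2n$. Put $T=\max\{1,\lceil2\kappa r/s\rceil\}$.

Suppose that $T=1$. Theorem 3 and Lemma 1 give $\rho(\theta_{D'},\theta_D)\le8\kappa\Gamma+2\Gamma\le10\kappa\Gamma$ for every $D'\in B(D,r)$. One class suffices.

Suppose that $T\ge2$. Then $s<2\kappa r\le4\kappa n$, so $s$ equals the first term in (2). Moreover $T\le4\kappa r/s$, which gives $|\mathcal Z|^T\le e^{\eta r}$. There are two cases.

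- If $T\le H$, classify each $D'\in B(D,r)$ by a tuple $(z_1,\dots,z_T)$ supplied by Theorem 3. Each class has diameter at most $16\kappa\Gamma$.
- If $T>H$, then $sH<4\kappa n$, so the covering hypothesis holds. It supplies at most $|\mathcal Z|^H\le|\mathcal Z|^T$ classes of diameter at most $\Gamma$. ∎

*Proof of Theorem 2.* For the upper bound, take $N=15\kappa n$, $H=\lceil4\kappa n/s\rceil$ and $\Gamma=\mu_N(s)$. Since $s\le5\kappa n$,
$$n+sH+s\le n+4\kappa n+2s\le N .$$
Thus every dataset of size at most $n$ is admissible.

Adding copies at most $s_0$ at a time and telescoping gives $\mu_N(s)\le\lceil s/s_0\rceil\mu_N(s_0)$. From $s\le33\kappa8^J\ln|\mathcal Z|/\epsilon$ and $s_0\ge1/(4\epsilon)$, it follows that $\lceil s/s_0\rceil\le133\kappa8^J\ln|\mathcal Z|$. Theorem 4 now gives the right side of (1).

For the lower bound, let $S$, $z$ and $t\le s_0$ attain $\mu_n(s_0)$. Suppose that an $(\epsilon,\epsilon/10)$-DP estimate of $\ell_z(\theta_D)$ has error less than $\mu_n(s_0)/2$ with probability at least $2/3$ on both $S$ and $S+tz$. The two success events are disjoint. Applying Definition 1 along $t$ additions gives
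$$\tfrac23\le e^{t\epsilon}\big(\tfrac13+\tfrac{t\epsilon}{10}\big)\le e^{1/2}\big(\tfrac13+\tfrac1{20}\big)<\tfrac23 ,$$
a contradiction. ∎

*Proof of Corollary 1.* Every output is $\theta_S$ for some $|S|\le n$. Apply Lemma 1 with single records along a path from $D$ to $S$ through the empty dataset. This gives $\rho(\theta_S,\theta_D)\le4n\,\mu_N(1)\le4n\alpha$. Hence $\mathbb E\rho\le\alpha+4n\alpha(4n)^{-10}\le2\alpha$. ∎

*Proof of Corollary 2.* Let $m_x=\lfloor\sqrt{\bar\gamma/\gamma(x)}\rfloor\ge\frac12\sqrt{\bar\gamma/\gamma(x)}$. For each $x$, add a new input $x'$ with $\ell_{(x',y)}=m_x\ell_{(x,y)}$. The learner treats $(x',y)$ as $m_x$ copies of $(x,y)$.

The enlarged problem has $2|\mathcal Z|$ records and is $\kappa$-balanced. Its one-copy memorization is at most $\bar\gamma$, because $m_x^2\gamma(x)\le\bar\gamma$. So $\mu_N(s_0)\le\bar\gamma/(2\epsilon)$. Apply Theorem 2 and divide its guarantee at $(x',y)$ by $m_x$.

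For the last claim, take $\Theta=\mathbb R$, $\Omega=\theta^2/2$ and $\ell_{(x,y)}=-y\sqrt{\gamma(x)}\,\theta$ with $y=\pm1$. Adding $s_0$ copies of a most memorized record to the empty dataset moves the loss at $x$ by $s_0\sqrt{\bar\gamma\gamma(x)}$. The two-point argument in the proof of Theorem 2 then applies. ∎

### A.5 Proof of Proposition 1

The proof uses the packing argument [16]. Suppose that $P$ datasets of size $r$ have models at pairwise distance more than $2\alpha$, and that an $\epsilon$-DP mechanism has error at most $\alpha$ with probability at least $2/3$ on each. Comparing each dataset with the empty one gives $P\le\frac32e^{\epsilon r}$.

(a) Take $\Theta=\mathbb R^m$, $\Omega=\|\theta\|^2/(2\gamma)$ and $\ell_{(j,y)}=-y\theta_j$ for $j\le m$ and $y=\pm1$. This problem is $1$-balanced, with one-copy memorization $\gamma$. Let $r=\min\{n,\lfloor\ln(m/2)/\epsilon\rfloor\}$. The $m$ datasets consisting of $r$ copies of $(j,+1)$ have models at pairwise distance $\gamma r$. Since $m>\frac32e^{\epsilon r}$, the claim follows.

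(b) By the Gilbert–Varshamov bound, there is a set $C\subseteq\{\pm1\}^n$ with $|C|\ge e^{n/8}$ and pairwise inner products at most $n/2$. Start from the problem in (a) with $m=n$. For each $j\le n$, add an input whose two labels both have loss
$$f_j(\theta)=\max\big(\{0\}\cup\{\langle c,\theta\rangle/\sqrt n:\ c\in C,\ c_j=1\}\big).$$
All losses are convex and $1$-Lipschitz, so Example 1 bounds one-copy memorization by $2\gamma$.

For $c\in C$, the dataset $\{(j,c_j):j\le n\}$ has model $\gamma c$. The value $f_j(\gamma c)$ equals $\gamma\sqrt n$ if $c_j=1$, and is at most $\gamma\sqrt n/2$ otherwise. These models are therefore at pairwise distance at least $\gamma\sqrt n/2$. Finally, $e^{n/8}>\frac32e^{\epsilon n}$ for $n\ge7$ and $\epsilon\le1/16$.

(c) Give the two labels of each added input the losses $f_j$ and $-f_j$, and let the learner ignore these records. The loss is now $1$-balanced. One record moves $\theta$, and hence each loss, by at most $\gamma$. The packing in (b) is unchanged. ∎

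### A.6 Proof of Theorem 5

Algorithm 1 follows the select-and-update pattern of private query release [15]. Take $s=\lceil n^{1/3}(Q/\epsilon)^{2/3}\rceil$. If $s>n$, return $\theta_\emptyset$, whose error is at most $2\gamma n$ by Lemma 1. Otherwise $2n\le sT\le3n$. In that case run Algorithm 1, giving each selection the privacy parameter $\epsilon_0=\epsilon/\sqrt{8(I+1)\ln(1/\delta)}$.

*Privacy.* Each $S_i$ is determined by earlier selections. Given these, the scores depend on $D$ only through $\mathbf u(D)$, so they have sensitivity at most $4\gamma$ by Lemma 1. Composition gives $(\epsilon,\delta)$-DP.

*Accuracy.* With probability at least $1-1/n$, every selection is within
$$\tau=\frac{8\gamma}{\epsilon_0}\ln\big(nI(I+1)|\mathcal Z|\big)=O\big(\gamma\sqrt{n/s}\;Q/\epsilon\big)$$
of the best score. Assume that this event holds.

Use $\Phi$ with target $D$, and put $\Gamma=s\gamma$, which bounds $\mathrm{mem}_s$ by telescoping. Write $\Phi_i=\Phi(S_i)$ and $g_i=\max_ze_z^i$, and let $v_i$ be the best score in round $i$. Every block of $S_i$ has $e^i_{z_t}\ge g_i-v_i$. If $g_i\ge0$, inequality (4) gives
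$$\Phi_i\le ng_i-sT(g_i-v_i)\le sT\,(v_i-g_i/2).$$
Lemma 2 then yields
$$\Phi_{i+1}\le\Phi_i-s(v_i-\tau-4\Gamma)\le(1-1/T)\,\Phi_i-s\,(g_i/2-\tau-4\Gamma).$$

Suppose that $g_i>2\tau+10\Gamma$ for all $i<I$. Then $\Phi_{i+1}\le(1-1/T)\Phi_i-\gamma$ in every round. Since $\|D-S_0\|_1\le4n$, Lemma 1 and (4) give $\Phi_0\le32\gamma n^2$. Therefore
$$\Phi_I\le32\gamma n^2e^{-I/T}-\gamma<0,$$
which contradicts (4).

So some $g_i$ is at most $2\tau+10\Gamma$. The final selection returns a model with error at most $3\tau+10s\gamma=O(\gamma n^{1/3}(Q/\epsilon)^{2/3})$. The algorithm trains $I+1$ models, and $I=O(n^{2/3}\log n)$ because $s\ge n^{1/3}$. ∎
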